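# Aubin property and bi-Lipschitz triviality of the solution set in convex multi-objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
A solution of a multi-objective problem is L-stable when the strictly efficient solution map has the Aubin property under linear perturbations of the objectives. For one objective this is tilt stability: the localized problem has a single solution, which is a Lipschitz function of the perturbation. We determine what replaces this function for $p$ real-valued convex, possibly nonsmooth, objectives on a fixed closed convex subset of $\mathbb{R}^n$. Restrict the problem to a small ball around a weakly efficient solution. This solution is L-stable if and only if, under small perturbations, all weakly efficient solutions are strictly efficient and the solution–weight pairs form a $(p-1)$-simplex, in coordinates that are bi-Lipschitz jointly with the perturbation. The perturbations may be nonlinear, provided that their Lipschitz and weak convexity constants are small. A global version holds on compact feasible sets. Neither strong convexity nor uniqueness or positivity of the weights is assumed. The proof rests on an isotopy theorem for systems of Lipschitz inequalities.

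**Keywords** Multi-objective programming · Aubin property · Tilt stability · Pareto set · Bi-Lipschitz triviality · Weighted sum scalarization

**Mathematics Subject Classification** 90C29 · 90C31 · 49J53

## 1 Introduction

How the solutions of a problem move when its data change is a basic question in optimization. For a single objective, Poliquin and Rockafellar [19] singled out *tilt stability*: the problem restricted to a small ball has exactly one solution, and this solution is a Lipschitz function of a linear term added to the objective. The property is equivalent to uniform quadratic growth [1, 4]. A recurring discovery in this area is that the Aubin property, which only bounds distances between solution sets, can force such a functional description. See Dontchev and Rockafellar [3] for polyhedral variational inequalities, and Gfrerer and Outrata [7] for recent results on KKT mappings. This is not automatic. The inverse of $\zeta\mapsto\zeta^2/|\zeta|$ on the complex plane has the Aubin property but no continuous selection around the origin.

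With several objectives the solutions usually form a continuum, and they have been studied along two lines. The first is metric. Bianchi et al. [2] defined condition numbers for convex $C^{1,1}$ problems through the Aubin property under a common tilt of all objectives. Rahimi and Soleimani-damaneh [20] allowed independent tilts and introduced *L-stability*. For convex problems, they derived it from full stability [12] of a weighted sum with a unique positive weight, and they showed that the converse fails. Thus weighted sums do not provide a functional description of L-stability.

The second line concerns the shape of the solution set and goes back to Smale [22]; see also Luc [13]. Hamada et al. [9, 10] proved that the Pareto set of an unconstrained, smooth, strongly convex problem is a simplex under a rank condition. Mizota et al. [16] proved that it is a continuous image of a simplex without smoothness or a rank condition. These conditions are sufficient ones, and the parametrization is the map that sends a weight to the minimizer of the weighted sum.

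Our purpose is to join the two lines in one equivalence. Let the $p$ objectives be real-valued and convex on $\mathbb{R}^n$, and let the feasible set be closed and convex. We prove that a weakly efficient solution is L-stable exactly when the problem restricted to a small ball is *Lipschitz trivial* (Theorem 5). This means that the solution–weight pairs of all nearby problems are parametrized, bi-Lipschitz in both variables, by the perturbation and a point of the $(p-1)$-simplex, and that all these solutions are strictly efficient. L-stability is therefore tilt stability with the point replaced by a simplex. Although it is tested only with linear perturbations, the parametrization covers all perturbations of the objectives with small Lipschitz and weak convexity constants. If the feasible set is compact, the whole problem is Lipschitz trivial exactly when every weakly efficient solution is L-stable (Theorem 6). Examples show that neither the weights nor convexity can be dropped, and that, in contrast to [9, 10, 16], the faces of the simplex cannot always be respected.

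The main difficulty is that, under L-stability, a weight need not determine a solution and a solution need not determine a weight. In coordinates of Minty type [15], we describe the solution–weight pairs by $p$ Lipschitz inequalities. Transversal flows are the classical tool for proving stability of smooth inequality systems [8], and Clarke transverse DC systems are treated in [18, Corollary 6.2]. Our functions are only Lipschitz, and their generalized gradients can be linearly dependent. We straighten the corners one codimension at a time, using flows built from Nuij's smoothing of hyperbolic polynomials [17].

Section 2 fixes the notation and definitions. Section 3 proves the isotopy theorem. Section 4 derives growth conditions from L-stability. Section 5 contains the main theorems, their consequences, and the examples.

## 2 Preliminaries

Vectors carry the Euclidean norm, matrices the Frobenius norm, and products of metric spaces the sum metric. Open and closed balls are denoted by $\mathbb{B}(x;r)$ and $\mathbb{B}[x;r]$. The order $\leqq$ and the positive part $d_+$ are componentwise. We put $e:=(1,\dots,1)^T\in\mathbb{R}^p$ and
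$$\Delta:=\{\lambda\in\mathbb{R}^p:\lambda\geqq0,\ \langle e,\lambda\rangle=1\},\qquad E:=\{z\in\mathbb{R}^p:\langle e,z\rangle=0\}.$$
The orthogonal projection onto $E$ is $P$. Since $d-Pd$ is a multiple of $e$,
$$|d_i-\langle\lambda,d\rangle|\le2\|Pd\|,\qquad d\in\mathbb{R}^p,\ \lambda\in\Delta,\ i=1,\dots,p. \tag{1}$$
The letter $K$ denotes a positive constant that may change from line to line.

We study the problem
$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad s.t.\quad x\in X. \tag{2}$$
**Except in Example 3, the functions $f_i:\mathbb{R}^n\to\mathbb{R}$ are convex and $X\subseteq\mathbb{R}^n$ is nonempty, closed and convex.**

**Definition 1** A point $x\in Y\subseteq\mathbb{R}^n$ is *weakly efficient* for $F:\mathbb{R}^n\to\mathbb{R}^p$ on $Y$ if no $y\in Y$ satisfies $F_i(y)<F_i(x)$ for all $i$. It is *strictly efficient* if no $y\in Y\setminus\{x\}$ satisfies $F(y)\leqq F(x)$.

For $\bar x\in X$, $\delta>0$ and $C\in\mathbb{R}^{p\times n}$, put $X_\delta:=X\cap\mathbb{B}[\bar x;\delta]$ and $f_C(x):=f(x)-Cx$. Let $M_\delta(C)$ be the set of strictly efficient points for $f_C$ on $X_\delta$.

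**Definition 2** [20] The point $\bar x\in X$ is *L-stable* if there are $\delta,\varrho,L>0$ such that $\bar x\in M_\delta(0)$ and
$$M_\delta(C)\cap\mathbb{B}(\bar x;\varrho)\subseteq M_\delta(D)+L\|C-D\|\,\mathbb{B}[0;1]\quad\text{whenever }\|C\|,\|D\|<\varrho. \tag{3}$$

Our conclusions concern a larger class of perturbations. Let $\mathcal G_\epsilon$ be the set of maps $g:\mathbb{R}^n\to\mathbb{R}^p$ with $g(0)=0$ and Lipschitz constant $\operatorname{lip}g\le\epsilon$, such that every $g_i+\epsilon\|\cdot\|^2$ is convex. We equip it with the metric $\operatorname{lip}(g-g')$. Up to additive constants, it contains the small linear maps, the $C^2$ maps with small first and second derivatives, and the convex maps with small Lipschitz constant. We write $F_g:=f+g$ and $\partial g_i(x):=\partial(g_i+\epsilon\|\cdot\|^2)(x)-2\epsilon x$.

For a nonempty compact convex set $Y\subseteq X$, the set of *solution–weight pairs* is
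$$\Gamma(g):=\Big\{(x,\lambda)\in Y\times\Delta:\ 0\in\sum_{i=1}^p\lambda_i\big(\partial f_i(x)+\partial g_i(x)\big)+N(Y;x)\Big\},$$
where $N$ is the normal cone. For any $\epsilon\ge0$ that makes all $g_i+\epsilon\|\cdot\|^2$ convex, a pair $(x,\lambda)\in Y\times\Delta$ lies in $\Gamma(g)$ if and only if
$$\langle\lambda,F_g(y)-F_g(x)\rangle\ge-\epsilon\|y-x\|^2\quad\text{for all }y\in Y. \tag{4}$$
In a convex problem, the weakly efficient points are the minimizers of weighted sums with weights in $\Delta$ [5, Propositions 3.9 and 3.10]. Applying this to $F_g+\epsilon\|\cdot-x\|^2e$ shows that each weakly efficient point $x$ for $F_g$ on $Y$ has a weight $\lambda$ with $(x,\lambda)\in\Gamma(g)$.

**Definition 3** Problem (2) is *Lipschitz trivial on $Y$* if there are $\epsilon>0$ and a bi-Lipschitz bijection
$$\mathcal G_\epsilon\times\Delta\longrightarrow\{(g,x,\lambda):g\in\mathcal G_\epsilon,\ (x,\lambda)\in\Gamma(g)\},\qquad(g,t)\longmapsto(g,\mathbf x(g,t),\boldsymbol\lambda(g,t)),$$
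such that every $\mathbf x(g,t)$ is strictly efficient for $F_g$ on $Y$.

In this case the weakly and the strictly efficient sets of $F_g$ on $Y$ both equal $\mathbf x(g,\Delta)$. For $p=1$, the definition says that the minimizer is unique, is the only stationary point, and is a Lipschitz function of $g$.

Besides the subdifferential sum rule, we use four classical facts.

- A continuous convex–concave function on a product of nonempty compact convex sets has a saddle point [21, Corollary 37.6.2].
- The subdifferential at $0$ of a finite convex function on $\mathbb{R}^n$ is the convex hull of the limits of its gradients along sequences tending to $0$ [21, Theorem 25.6].
- A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space [14].
- The ordered eigenvalues of a symmetric matrix do not decrease when a positive semidefinite matrix is added (Weyl's theorem [11, Sect. 4.3]).

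## 3 An isotopy theorem for Lipschitz inequalities

In this section $p\ge2$, $\Pi$ is a metric space and $\Omega:=\Pi\times E$. Two subsets of $\Omega$ are *equivalent* if one is mapped onto the other by a bi-Lipschitz bijection of $\Omega$ that preserves the first coordinate.

**Definition 4** A bounded Lipschitz map $\Lambda:\Omega\to\mathbb{R}^p$ is *transversal* with constant $c>0$ if
$$\limsup_{t\downarrow0}\frac{\langle\nu,\Lambda(\pi,z-tP\nu)-\Lambda(\pi,z)\rangle}{t}\le-c \tag{5}$$
whenever $(\pi,z)\in\Omega$, $\nu\in\Delta$, $\min_i\Lambda_i(\pi,z)\ge-c$ and $\langle\nu,\Lambda(\pi,z)\rangle\le c$.

The direction in (5) depends on $\nu$. No single direction is required to work for all active inequalities. To exploit the condition, we smooth the minimum function in $p-1$ stages.

**Lemma 1** *For each $\epsilon>0$ there are functions $\tau_0,\dots,\tau_{p-1}:\mathbb{R}^p\to\mathbb{R}$ with the following properties.*

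*(i) $\tau_0(\lambda)=\min_i\lambda_i$ and $0\le\tau_{j+1}-\tau_j\le\epsilon$.*

*(ii) Each $\tau_j$ is $1$-Lipschitz. Where it is differentiable, $\nabla\tau_j(\lambda)\in\Delta$ and $\langle\nabla\tau_j(\lambda),\lambda\rangle\le\tau_j(\lambda)$.*

*(iii) On $\{\tau_{j+1}>\tau_j\}$, both $\tau_j$ and $\tau_{j+1}$ are smooth, and their Hessians have operator norm at most $8p/(\tau_{j+1}-\tau_j)$.*

*(iv) $\tau_{p-1}$ is smooth on $\mathbb{R}^p$.*

*Proof* Following Nuij [17], put $\mathcal D:=\sum_i\partial/\partial\lambda_i$ and $q_j:=(1+\epsilon\mathcal D)^j(\lambda_1\cdots\lambda_p)$. These polynomials are affine in each variable. For fixed $\lambda$, let $h_j(t):=q_j(\lambda-te)$, so that $h_{j+1}=h_j-\epsilon h_j'$. If $h_j(t)=\prod_i(r_i-t)$ with $r_1\le\dots\le r_p$, then
$$h_{j+1}(t)=h_j(t)\Big(1+\epsilon\sum_i\frac1{r_i-t}\Big)=\det\big(\operatorname{diag}(r)+\epsilon ee^T-tI\big). \tag{6}$$
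By induction, every $h_j$ has only real roots. Let $\tau_j(\lambda)$ be the least one.

By Weyl's theorem, the ordered roots $r_i'$ of $h_{j+1}$ satisfy $r_i'\ge r_i$, and $\tau_j$ is nondecreasing in each $\lambda_i$ and in $\epsilon$. Also $\tau_j(\lambda+te)=\tau_j(\lambda)+t$. Since $\tau_j$ is positively homogeneous in $(\lambda,\epsilon)$, we have $\tau_j(t\lambda)\le t\tau_j(\lambda)$ for $t\ge1$. These properties give (ii).

If $r_1$ has multiplicity $m\ge2$, then $r_1'=r_1$, with multiplicity $m-1$. If $r_1<r_2$, then (6) shows that $r_1'\in(r_1,r_2)$ and
$$\frac1{r_1'-r_1}=\frac1\epsilon+\sum_{i\ge2}\frac1{r_i-r_1'}.$$
In this case $r_1'-r_1\le\min\{\epsilon,r_2-r_1'\}$. This proves (i). It also shows that the least root of $h_{p-1}$ is always simple, which gives (iv) by the implicit function theorem. Moreover, both gaps $r_2-r_1$ and $r_2'-r_1'$ are at least $\tau_{j+1}-\tau_j$.

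For (iii), it therefore suffices to bound the Hessian of each $\tau_j$ by $8p/(r_2-r_1)$ when $r_1<r_2$. Write $q=q_j$ and $\mu=\lambda-r_1e$. For $u\geqq0$ we have $\tau_j(\mu+u)\ge0$, and hence $q(\mu+u)\ge0$. Letting two coordinates of $u$ tend to infinity gives $\partial_i\partial_kq(\mu)\ge0$ for $i\ne k$, while $\partial_i^2q=0$. Furthermore, $\mathcal Dq(\mu)=-h_j'(r_1)>0$ and
$$\frac{\sum_{i,k}\partial_i\partial_kq(\mu)}{\mathcal Dq(\mu)}=\frac{h_j''(r_1)}{-h_j'(r_1)}=\sum_{i\ge2}\frac2{r_i-r_1}\le\frac{2p}{r_2-r_1}.$$
Differentiating $q(\lambda-\tau_j(\lambda)e)=0$ twice in a unit direction $v$ yields
$$\tau_j''\,\mathcal Dq(\mu)=\sum_{i,k}\partial_i\partial_kq(\mu)(v_i-\tau_j')(v_k-\tau_j').$$
Since $|v_i-\tau_j'|\le2$, the bound follows. □

The next lemma moves one level set onto another, even where the two touch.

**Lemma 2** *Let $a,b:\Omega\to\mathbb{R}$ and $\xi:\Omega\to E$ be Lipschitz, with $w:=b-a\ge0$ and $\|\xi\|\le Kw$. On $\{w>0\}$, let $\vartheta:=-a/w$, and let $\bar\vartheta$ be the point of $[0,1]$ nearest to $\vartheta$. Suppose that, for some $c>0$, every solution of $\dot z=\xi(\pi,z)$ in $\{w>0\}$ satisfies*
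$$(1-\bar\vartheta)\dot a+\bar\vartheta\,\dot b\le-cw \tag{7}$$
*at almost all times at which $-1<\vartheta<2$. Then $\{a\ge0\}$ and $\{b\ge0\}$ are equivalent.*

*Proof* Let $\phi_t$ be the flow on $\Omega$. It exists for all $t$ and preserves $\pi$. Since $|\dot w|\le Kw$, the set $\{w>0\}$ is invariant. Wherever (7) holds,
$$\dot\vartheta=-\frac{(1-\vartheta)\dot a+\vartheta\dot b}{w}\ge c-K|\vartheta-\bar\vartheta|.$$
Thus, for small $\eta>0$, we have $\dot\vartheta\ge c/2$ in the band $B:=\{w>0,\ -3\eta<\vartheta<1+3\eta\}$. A trajectory that meets $B$ crosses it exactly once, within a time $T_0$ independent of the trajectory. Gronwall's inequality gives, for $|t|\le T_0$,
$$K^{-1}w(\omega)\le w(\phi_t\omega)\le Kw(\omega),\qquad\operatorname{dist}(\phi_t\omega,\phi_t\omega')\le K\operatorname{dist}(\omega,\omega'). \tag{8}$$

Choose an increasing piecewise linear bijection $\psi$ of $\mathbb{R}$ that is the identity outside $(-\eta,1+\eta)$ and satisfies $\psi(0)=1$. For $\omega\in B$, define $T(\omega)$ by $\vartheta(\phi_{T(\omega)}\omega)=\psi(\vartheta(\omega))$. Put $T:=0$ outside $B$, and $H(\omega):=\phi_{T(\omega)}\omega$. The same construction with $\psi^{-1}$ gives the inverse of $H$. On $\{w>0\}$ the two given sets are $\{\vartheta\le0\}$ and $\{\vartheta\le1\}$, and on $\{w=0\}$ they coincide. So $H$ maps the first onto the second.

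It remains to show that $H$ is Lipschitz, since the same argument applies to $H^{-1}$. Let $r:=\operatorname{dist}(\omega,\omega')$, and let $A$ be a large constant. We may assume $T(\omega)\ne0$. Then $\vartheta(\omega)$ and $\vartheta(H\omega)$ lie in $(-\eta,1+\eta)$.

If $w(\omega)\le Ar$, then $w(\omega')\le(A+K)r$. By (8), $H$ moves both points by at most a constant multiple of $r$, which suffices.

If $w(\omega)>Ar$, then (8) gives, for $A$ large,
$$|\vartheta(\phi_t\omega')-\vartheta(\phi_t\omega)|\le Kr/w(\omega)<\eta,\qquad t\in\{0,T(\omega)\}.$$
Hence $\omega'$, $\phi_{T(\omega)}\omega'$ and $H\omega'$ lie in $B$, and the values of $\vartheta$ at the last two points differ by at most $Kr/w(\omega)$. Consequently $|T(\omega)-T(\omega')|\le Kr/w(\omega)$. The speed on this arc is at most $Kw(\omega)$, so $\operatorname{dist}(H\omega,H\omega')\le Kr$. □

**Theorem 1** *Let $\Lambda:\Pi\times E\to\mathbb{R}^p$ be transversal and let $\pi_0\in\Pi$. There are a neighborhood $\Pi'$ of $\pi_0$ and a set $Z^*\subseteq E$ such that $\{(\pi,z)\in\Pi'\times E:\Lambda(\pi,z)\geqq0\}$ is equivalent, in $\Pi'\times E$, to $\Pi'\times Z^*$.*

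*Proof* Let $c$ be the constant in (5), and apply Lemma 1 with $\epsilon=c/(p+4)$.

*Straightening the corners.* Fix $j\le p-2$. On $\mathbb{R}^p$, define $w_0:=\tau_{j+1}-\tau_j$ and $m:=\min\{w_0,(-\tau_j)_+\}$. Put
$$V:=(w_0-m)\nabla\tau_j+m\nabla\tau_{j+1}\ \text{ on }\{w_0>0\},\qquad V:=0\ \text{ elsewhere}.$$
The functions $w_0$ and $m$ are Lipschitz, and $0\le m\le w_0$. By Lemma 1(iii), $V$ is locally Lipschitz on $\{w_0>0\}$ with a uniform constant. Since $\|V\|\le w_0$, it is Lipschitz on $\mathbb{R}^p$.

In Lemma 2, take $a=\tau_j\circ\Lambda$, $b=\tau_{j+1}\circ\Lambda$ and $\xi=-PV\circ\Lambda$. On $\{w>0\}$ we have
$$\xi=-wP\nu,\qquad\nu:=(1-\bar\vartheta)\nabla\tau_j(\Lambda)+\bar\vartheta\,\nabla\tau_{j+1}(\Lambda)\in\Delta.$$
If $-1<\vartheta<2$, then $|a|\le2\epsilon$. Lemma 1 gives $\min_i\Lambda_i\ge-c$ and $\langle\nu,\Lambda\rangle\le b\le c$. Along a trajectory, $\Lambda$ is differentiable at almost all times. As $\Lambda$ is Lipschitz, $\dot\Lambda$ is then its directional derivative along $\xi$. So (5) yields
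$$(1-\bar\vartheta)\dot a+\bar\vartheta\,\dot b=\langle\nu,\dot\Lambda\rangle\le-cw.$$
Applying Lemma 2 for each $j$, we find that $\{\Lambda\geqq0\}$ is equivalent to $\{\tau\circ\Lambda\ge0\}$, where $\tau:=\tau_{p-1}$.

*Removing the parameter.* Since $\Lambda$ is bounded, $\nabla\tau$ is Lipschitz on its range. For $\alpha\in(0,\epsilon]$, choose $\Pi'$ such that $\|\Lambda(\pi,z)-\Lambda(\pi_0,z)\|\le\alpha/2$ on $\Pi'\times E$. Set
$$a:=\tau(\Lambda(\pi,z)),\quad b:=\tau(\Lambda(\pi_0,z))+\alpha,\quad\nu:=\nabla\tau(\Lambda(\pi_0,z)),\quad\xi:=-P\nu.$$
Then $\alpha/2\le w\le3\alpha/2$. If $-1<\vartheta<2$, then $|b|\le3\alpha$, so (5) applies with this $\nu$ at both $(\pi_0,z)$ and $(\pi,z)$. Hence $\dot b\le-c$ and $\dot a\le-c+K\alpha$, with $K$ independent of $\alpha$. For small $\alpha$, Lemma 2 shows that $\{a\ge0\}$ is equivalent to $\{b\ge0\}$, which is a product. □

## 4 Growth conditions at L-stable solutions

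Call $(x,\lambda,v)\in X\times\Delta\times\mathbb{R}^n$ an *optimal triple* if $x$ minimizes $\langle\lambda,f\rangle-\langle v,\cdot\rangle$ on $X$. For such a triple and $y\in X$, put
$$\beta(x,\lambda,v;y):=\langle\lambda,f(y)-f(x)\rangle-\langle v,y-x\rangle\ge0.$$
The following version of the scalar growth condition of [1, 4] involves only directions in which no objective increases appreciably.

**Definition 5** The *growth condition* holds at $\bar x\in X$ if there is $\kappa\in(0,1]$ such that
$$f(y)-f(x)\leqq\kappa\|y-x\|e\quad\Longrightarrow\quad\beta(x,\lambda,v;y)\ge\kappa\|y-x\|^2 \tag{9}$$
for all optimal triples $(x,\lambda,v)$ and all $y\in X$ with $\|x-\bar x\|,\|y-\bar x\|,\|v\|\le\kappa$.

**Theorem 2** *If $\bar x$ is an L-stable solution of the convex problem (2), then the growth condition holds at $\bar x$.*

*Proof* Take $\delta,\varrho,L$ from Definition 2, with $\varrho<\delta$.

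*Step 1: tilting toward a given point.* Let $(C,x)$ lie in the closure of the graph of $M_\delta$, with $\|C\|<\varrho$ and $\|x-\bar x\|<\varrho$. Let $y\in X$ and $u:=y-x\ne0$. We claim that, along some sequence $t\downarrow0$, there are optimal triples $(x_t,\lambda_t,v_t)$ with $\|x_t-x\|\le2L\sqrt p\,t\|u\|$, $v_t=C^T\lambda_t+tu$, and
$$\beta(x_t,\lambda_t,v_t;y)\le\langle\lambda_t,f_C(y)-f_C(x)\rangle-t\|u\|^2+o(t). \tag{10}$$

Applying (3) at points of the graph close to $(C,x)$ gives $x_t\in M_\delta(C+teu^T)$ with the stated bound. This point minimizes a weighted sum on $X_\delta$, with some weight $\lambda_t$. It also minimizes that sum on $X$, because it is interior to the ball. Choose a sequence along which $\lambda_t\to\lambda^*$. Then $x$ minimizes $\langle\lambda^*,f_C\rangle$ on $X$, so
$$\langle\lambda_t,f_C(x)-f_C(x_t)\rangle\le\langle\lambda_t-\lambda^*,f_C(x)-f_C(x_t)\rangle=o(t).$$
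The left side of (10) equals $\langle\lambda_t,f_C(y)-f_C(x_t)\rangle-t\langle u,y-x_t\rangle$, and the claim follows.

*Step 2: for $(C,x)$ near $(0,\bar x)$, weak efficiency of $x$ for $f_C$ on $X_\delta$ implies $x\in M_\delta(C)$.* Let $S:=\{y\in X_\delta:f_C(y)\leqq f_C(x)\}$. Compactness and $\bar x\in M_\delta(0)$ give $S\subseteq\mathbb{B}(\bar x;\varrho)$ for $(C,x)$ near $(0,\bar x)$. Suppose that $S\ne\{x\}$. Write $x$ as a convex combination, with positive coefficients, of extreme points of $S$. By convexity, $f_C$ takes the value $f_C(x)$ at each of them. We may therefore assume that $x$ is extreme in $S$.

Define $\varphi(y):=\max_i(f_C(y)-f_C(x))_i$ on $X_\delta$, and $\varphi:=+\infty$ elsewhere. Its conjugate $\varphi^*$ is finite, and $\partial\varphi^*(0)=\operatorname{argmin}\varphi=S$. Hence $x=\lim\nabla\varphi^*(v_k)$ for some $v_k\to0$. The point $\nabla\varphi^*(v_k)$ is the unique minimizer of $\varphi-\langle v_k,\cdot\rangle$, so it belongs to $M_\delta(C+ev_k^T)$. Thus Step 1 applies at $(C,x)$. For $y\in S\setminus\{x\}$, the right side of (10) is eventually negative, a contradiction.

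*Step 3: removing small weights.* Suppose that the growth condition fails. Then there are optimal triples $(x_k,\lambda_k,v_k)$ and points $y_k\in X$ such that $x_k,y_k\to\bar x$, $v_k\to0$, $r_k:=\|y_k-x_k\|>0$, and
$$\beta(x_k,\lambda_k,v_k;y_k)=o(r_k^2),\qquad(f(y_k)-f(x_k))/r_k\to m\leqq0.$$
Put $J:=\{j:m_j<0\}$ and $\theta(\lambda):=\sum_{j\in J}\lambda_j$. Choose $m_0>0$ with $m_j\le-2m_0$ for $j\in J$. Since $\langle\lambda_k,m\rangle\to0$, we have $\theta(\lambda_k)\to0$. Below, $K$ is independent of $k$ and $t$.

Consider any optimal triple $(x,\lambda,v)$ with $x\in X_\delta$, $\|v\|\le1$ and $\theta:=\theta(\lambda)\le1/2$. Choose $a_i\in\partial f_i(x)$ with $v-\sum_i\lambda_ia_i\in N(X;x)$. Define $\lambda^\flat$ by setting the coordinates of $\lambda$ in $J$ to zero and dividing by $1-\theta$. Put $v^\flat:=(v-\sum_{j\in J}\lambda_ja_j)/(1-\theta)$. Then $(x,\lambda^\flat,v^\flat)$ is optimal, and the subgradient inequality gives
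$$\|v^\flat-v\|\le K\theta,\qquad(1-\theta)\beta(x,\lambda^\flat,v^\flat;y)\le\beta(x,\lambda,v;y). \tag{11}$$
So we may assume that $\theta(\lambda_k)=0$ and $\beta(x_k,\lambda_k,v_k;y_k)\le\eta_k^2r_k^2$, where $0<\eta_k\to0$.

*Step 4: a penalization in the manner of Ekeland* [6]. Let $Q_x$ be the orthogonal projection onto $(y_k-x)^\perp$. On $\mathbb{B}[x_k;r_k/2]$, the map $x\mapsto Q_x$ has Lipschitz constant $K/r_k$. Minimize
$$\beta(x,\lambda,v;y_k)+\eta_k\big(r_k\|x-x_k\|+r_k^2\|Q_xv-Q_{x_k}v_k\|\big) \tag{12}$$
over the compact set of optimal triples with $\theta(\lambda)=0$, $\|x-x_k\|\le r_k/2$ and $\|v\|\le1$. Let $(\hat x,\hat\lambda,\hat v)$ be a minimizer, and put $\hat\beta:=\beta(\hat x,\hat\lambda,\hat v;y_k)$. Comparison with $(x_k,\lambda_k,v_k)$ gives
$$\hat\beta\le\eta_k^2r_k^2,\qquad\|\hat x-x_k\|\le\eta_kr_k,\qquad\|Q_{\hat x}\hat v\|\le\|v_k\|+\eta_k.$$
Put $u:=y_k-\hat x$ and $d:=f(y_k)-f(\hat x)$. Then $\|u\|/r_k\to1$ and $d/r_k\to m$. Also $\langle\hat v,u\rangle=\langle\hat\lambda,d\rangle-\hat\beta=o(r_k)$, so $\hat v\to0$.

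Define $\zeta_i:=d_i-\langle\hat\lambda,d\rangle$ for $i\notin J$ and $\zeta_j:=0$ for $j\in J$. Let
$$C:=e\hat v^T+\zeta u^T/\|u\|^2.$$
Then $C\to0$ and $C^T\hat\lambda=\hat v$. By Step 2, $\hat x\in M_\delta(C)$ for large $k$. The coordinates of $f_C(y_k)-f_C(\hat x)$ equal $\hat\beta$ outside $J$, and they are at most $-m_0r_k$ in $J$.

Fix a large $k$, and apply Step 1 at $(C,\hat x)$ with $y=y_k$. Writing $\theta_t:=\theta(\lambda_t)$, we obtain, for small $t$,
$$0\le\beta(x_t,\lambda_t,v_t;y_k)\le(1-\theta_t)\hat\beta-m_0r_k\theta_t-tr_k^2/2.$$
In particular $\theta_t\le\eta_k^2r_k/m_0$. Therefore $(x_t,\lambda_t^\flat,v_t^\flat)$ is admissible in (12). By (11), it lowers the first term of (12) by at least $m_0r_k\theta_t+tr_k^2/2$. Since $v_t-\hat v$ is parallel to $u$, we have $Q_{\hat x}v_t=Q_{\hat x}\hat v$. Hence
$$\|Q_{x_t}v_t^\flat-Q_{\hat x}\hat v\|\le K(t+\theta_t),$$
and the penalty in (12) rises by at most $K\eta_kr_k^2(t+\theta_t)$. For large $k$ this contradicts minimality. □

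We next pass to an estimate that holds on a whole compact set and for nonlinear perturbations. In the local case, the curvature of the ball supplies the growth at its boundary.

**Lemma 3** *Suppose that one of the following holds.*

*(a) The growth condition holds at $\bar x$ with constant $\kappa$, and $Y=X_\delta$ with $0<\delta\le\kappa$.*

*(b) $Y=X$ is compact, and the growth condition holds at every weakly efficient solution of (2).*

*Then there are $\epsilon,K>0$ such that*
$$\|y-x\|^2\le K\big(\langle\lambda,d\rangle_++\|d_+\|^2\big),\qquad d:=F_g(y)-F_g(x), \tag{13}$$
*for all $g\in\mathcal G_\epsilon$, $(x,\lambda)\in\Gamma(g)$ and $y\in Y$.*

*Proof* Write $r:=\|y-x\|$ and $d^C:=f_C(y)-f_C(x)$. We first find $\kappa_1>0$ such that
$$d^C\leqq\kappa_1re\quad\Longrightarrow\quad\langle\lambda,d^C\rangle\ge\kappa_1r^2 \tag{14}$$
whenever $\|C\|\le\kappa_1$, $y\in Y$, $\lambda\in\Delta$ and $x$ minimizes $\langle\lambda,f_C\rangle$ on $Y$.

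In case (a), take $\kappa_1=\kappa/4$. By the sum rule, $(x,\lambda,v)$ is optimal for $v=C^T\lambda-\alpha(x-\bar x)/\delta$, where $\alpha\ge0$, and $\alpha=0$ unless $\|x-\bar x\|=\delta$. Thus
$$\langle\lambda,d^C\rangle=\beta(x,\lambda,v;y)+\frac\alpha\delta\langle\bar x-x,y-x\rangle\ge\beta(x,\lambda,v;y)+\frac{\alpha}{2\delta}r^2.$$
If $\alpha\ge\kappa/2$, this gives (14), since $\delta\le1$. Otherwise $\|v\|\le\kappa$, and (9) gives (14).

In case (b), suppose that (14) fails for $\kappa_1=1/k$, with data $C_k,x_k,\lambda_k,y_k$. We may assume that $x_k\to\bar x$, and then $\bar x$ is weakly efficient. Let $\kappa$ be its growth constant, and fix $t\in(0,1]$ with $t\operatorname{diam}X\le\kappa/2$. By convexity, the increment of $f_{C_k}$ from $x_k$ to $x_k+t(y_k-x_k)$ is at most $td^{C_k}$. For large $k$, (9) yields $\kappa t^2r_k^2<tr_k^2/k$, which is impossible.

Now let $(x,\lambda)\in\Gamma(g)$. There is a matrix $C$, with $i$-th row in $-\partial g_i(x)$, such that $x$ minimizes $\langle\lambda,f_C\rangle$ on $Y$. It satisfies $\|C\|\le\sqrt p\,\epsilon$ and $d\geqq d^C-\epsilon r^2e$. For small $\epsilon$, (14) shows that either $\langle\lambda,d\rangle\ge\kappa_1r^2/2$ or $\max_id_i\ge\kappa_1r/2$. This proves (13). □

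## 5 Weighted sum scalarization and Lipschitz triviality

Until the end of the proof of Theorem 4, $Y\subseteq X$ is a nonempty compact convex set on which the conclusion of Lemma 3 holds. To a pair $(x,\lambda)\in\Gamma(g)$ we assign the coordinate
$$z:=P(\lambda-F_g(x))\in E.$$

**Lemma 4** *There are $\epsilon_0>0$ and $K_0\ge4p$ with the following property. Let $g,g'\in\mathcal G_{\epsilon_0}$ and $\gamma:=\operatorname{lip}(g-g')$. Let $(x,\lambda)\in\Gamma(g)$ and $(x',\lambda')\in\Gamma(g')$ have coordinates $z$ and $z'$. Then*
$$\|x-x'\|+\|\lambda-\lambda'\|\le K_0(\|z-z'\|+\gamma), \tag{15}$$
*and, for every $s\in\mathbb{R}^p$ with $s\geqq0$,*
$$\langle e,s\rangle\le K_0\big(\|z+Ps-z'\|+\|\lambda-\lambda'\|+\langle\lambda,s\rangle+\gamma\big). \tag{16}$$

*Proof* Take $\epsilon_0\le1$ so small that (13) holds on $\mathcal G_{\epsilon_0}$. The constants below do not depend on $\epsilon_0$. Put $r:=\|x'-x\|$, $\ell:=\lambda'-\lambda$ and $d:=F_g(x')-F_g(x)$. Then $r\le K$ and $\|d\|\le Kr$. From (4) and the definition of the coordinates,
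$$\langle\lambda,d\rangle\ge-\epsilon_0r^2,\qquad\langle\lambda',d\rangle\le\gamma r+\epsilon_0r^2, \tag{17}$$
$$\|z'-z-\ell+Pd\|\le K\gamma. \tag{18}$$

For (15), let $h:=\|z'-z\|+\gamma$ and $\rho:=h^2+hr+\epsilon_0r^2$. Pairing the vector in (18) with $\ell\in E$ gives $\|\ell\|^2-\langle\ell,d\rangle\le Kh\|\ell\|$. With (17), this yields $\|\ell\|^2+\langle\lambda,d\rangle_+\le K\rho$. Next, (18) gives $\|Pd\|^2\le K\rho$, and (1), applied with $\lambda'$, gives $\|d_+\|^2\le K\rho$. By (13), $r^2\le K\rho$. For small $\epsilon_0$ we conclude that $r\le Kh$, and then $\|\ell\|\le Kh$.

For (16), let $h$ be the sum in parentheses on its right side. By (17) and (18),
$$|\langle\lambda,d\rangle|\le Khr+\epsilon_0r^2,\qquad\|P(d+s)\|\le Kh.$$
Since $0\le\langle\lambda,s\rangle\le h$, inequality (1) gives $\|d_+\|\le\|d+s\|\le K(h+\epsilon_0r^2)$. Again (13) yields $r^2\le K(h^2+hr+\epsilon_0r^2)$, so $r\le Kh$. Finally, $\|s\|\le\|d+s\|+\|d\|\le Kh$. □

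Let $\mathcal Z\subseteq\mathcal G_{\epsilon_0}\times E$ consist of all $(g,z)$ for which $z$ is the coordinate of a pair in $\Gamma(g)$. By (15), $(g,x,\lambda)\mapsto(g,z)$ is a bi-Lipschitz bijection from the graph of $\Gamma$ over $\mathcal G_{\epsilon_0}$ onto $\mathcal Z$. We write $(x(\omega),\lambda(\omega))$ for the pair belonging to $\omega\in\mathcal Z$, and fix $R$ such that $\|z\|\le R-2$ on $\mathcal Z$.

To apply Theorem 1, we must extend $\lambda(\cdot)$ beyond $\mathcal Z$ so that some coordinate becomes negative. Negative weights in the weighted sum would destroy convexity, so we use a regularized saddle point problem instead.

**Theorem 3** *Let $p\ge2$, and let the conclusion of Lemma 3 hold on $Y$. There are $\epsilon_1\in(0,\epsilon_0]$ and a transversal map $\Lambda$ on $\Omega:=\mathcal G_{\epsilon_1}\times E$ such that $\{\Lambda\geqq0\}=\mathcal Z\cap\Omega$, and $\Lambda=\lambda(\cdot)$ on this set.*

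*Proof* Extend $x(\cdot)$ coordinatewise and project onto $Y$. This gives a Lipschitz extension $\tilde x:\mathcal G_{\epsilon_0}\times E\to Y$. We use two small parameters $\mu,\eta>0$, and put $\epsilon_1:=\eta/4$. In this proof, $K$ is independent of $\mu$ and $\eta$.

*Step 1: an almost monotone extension.* For $\omega=(g,z)\in\Omega$, the function
$$(y,\lambda)\longmapsto\langle\lambda,F_g(y)+z\rangle-\tfrac12\|\lambda\|^2+\tfrac\eta2\|y-\tilde x(\omega)\|^2$$
is convex–concave on $Y\times\Delta$. Let $(\hat x,\hat\lambda)$ be a saddle point. Put $u:=\eta(\hat x-\tilde x(\omega))$ and $\hat g:=g+\langle u,\cdot\rangle e$. For small $\eta$ we have $\hat g\in\mathcal G_{\epsilon_0}$. The optimality conditions say that, for some $\hat s\geqq0$,
$$(\hat x,\hat\lambda)\in\Gamma(\hat g),\qquad z+P\hat s=P(\hat\lambda-F_g(\hat x)),\qquad\langle\hat\lambda,\hat s\rangle=0. \tag{19}$$

Mark the data of a second point $\omega'=(g',z')$ by primes. Put $\gamma:=\operatorname{lip}(g-g')$, $r:=\|\hat x'-\hat x\|$, $\ell:=\hat\lambda'-\hat\lambda$ and $d:=F_g(\hat x')-F_g(\hat x)$. Apply (4), with constant $\epsilon_1$, to $\hat g$ and $\hat g'$, and add the two inequalities. This gives
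$$\langle\ell,d\rangle\le\gamma r-\tfrac\eta2r^2+\eta r\|\tilde x(\omega')-\tilde x(\omega)\|.$$
Subtract the middle equations in (19), pair with $\ell$, and use $\langle\ell,\hat s'-\hat s\rangle\le0$. We obtain
$$\|\ell\|^2+\tfrac\eta2r^2\le\langle\ell,z'-z\rangle+\eta r\|\tilde x(\omega')-\tilde x(\omega)\|+K\gamma(r+\|\ell\|).$$
Thus the saddle point is unique, and it is Lipschitz in $\omega$ for fixed $\eta$. For $g=g'$ we also get
$$\langle\ell,z'-z\rangle\ge\|\ell\|^2-K\eta\|z'-z\|^2. \tag{20}$$

If $\omega\in\mathcal Z$, the saddle point is $(x(\omega),\lambda(\omega))$. In general, since $PF_{\hat g}=PF_g$, (19) shows that $\hat\omega:=(\hat g,z+P\hat s)$ lies in $\mathcal Z$ and carries the pair $(\hat x,\hat\lambda)$. Hence
$$\|u\|=\eta\|\tilde x(\hat\omega)-\tilde x(\omega)\|\le K\eta(\|u\|+\|\hat s\|).$$
For small $\eta$, it follows that $\operatorname{lip}(\hat g-g)\le K\eta\|\hat s\|$. In particular, if $\omega\notin\mathcal Z$, then $\hat s\ne0$, and so $\min_i\hat\lambda_i(\omega)=0$.

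*Step 2: measuring the distance beyond $\mathcal Z$.* For $\omega=(g,z)\in\Omega$, define
$$\sigma(\omega):=\sup\Big\{\langle e,s\rangle-K_0\big(\|z+Ps-z'\|+\|\hat\lambda(\omega)-\lambda(\omega')\|+\langle\hat\lambda(\omega),s\rangle+\operatorname{lip}(g-g')\big)\Big\}, \tag{21}$$
where $s\geqq0$ and $\omega'=(g',z')\in\mathcal Z$. The choice $(s,\omega')=(\hat s,\hat\omega)$ gives $\sigma(\omega)\ge\|\hat s\|/2$ for small $\eta$. Thus $\sigma\ge0$ everywhere, $\sigma>0$ outside $\mathcal Z$, and $\sigma\ge1$ when $\|z\|\ge R$. By (16), $\sigma=0$ on $\mathcal Z\cap\Omega$.

By (1) and $K_0\ge4p$, the expression in (21) is at most $K_0\|z-z'\|-\langle e,s\rangle$. So $\sigma$ is finite, and for $\|z\|\le R$ the supremum may be restricted to $\|s\|\le K$. It follows that $\sigma$ is Lipschitz on $\{\|z\|\le R\}$, and that $\min\{\sigma,1\}$ is Lipschitz on $\Omega$. Define
$$\Lambda:=\hat\lambda-\mu\min\{\sigma,1\}\,e.$$
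This map is bounded and Lipschitz, and it equals $\lambda(\cdot)$ on $\mathcal Z\cap\Omega$. Outside $\mathcal Z$, we have $\min_i\Lambda_i=-\mu\min\{\sigma,1\}<0$.

*Step 3: transversality.* Put $c:=\min\{\mu/4,1/(4K_0)\}$. Let $\nu\in\Delta$, and suppose that $\min_i\Lambda_i(\omega)\ge-c$ and $\langle\nu,\Lambda(\omega)\rangle\le c$. Then $\sigma(\omega)\le c/\mu\le1/4$, $\|z\|<R$ and $\langle\nu,\hat\lambda(\omega)\rangle\le2c$.

For small $t>0$, let $\omega_t:=(g,z-tP\nu)$ and $\ell_t:=\hat\lambda(\omega_t)-\hat\lambda(\omega)$. Replacing $z$ by $z-tP\nu$ and $s$ by $s+t\nu$ in (21) leaves $z+Ps$ unchanged. Since only $\|s\|\le K$ matters at $\omega$,
$$\sigma(\omega_t)-\sigma(\omega)\ge t-2cK_0t-K\|\ell_t\|\ge t/2-K\|\ell_t\|.$$
By (20), $-\langle\nu,\ell_t\rangle\ge\|\ell_t\|^2/t-K\eta t$. Therefore
$$\langle\nu,\Lambda(\omega)-\Lambda(\omega_t)\rangle\ge\frac{\|\ell_t\|^2}{t}-K\eta t+\frac{\mu t}2-K\mu\|\ell_t\|\ge t\Big(\frac\mu2-K\mu^2-K\eta\Big).$$
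Choose $\mu$ small, and then $\eta$ small. The last expression is then at least $\mu t/4\ge ct$, which proves (5). □

**Theorem 4** *If the conclusion of Lemma 3 holds on $Y$, then the convex problem (2) is Lipschitz trivial on $Y$.*

*Proof* By (13), $x$ is strictly efficient for $F_g$ whenever $g\in\mathcal G_{\epsilon_0}$ and $(x,\lambda)\in\Gamma(g)$. It remains to identify $\mathcal Z$, over some $\mathcal G_\epsilon$, with $\mathcal G_\epsilon\times\Delta$. If $p=1$, then $\mathcal Z=\mathcal G_{\epsilon_0}\times\{0\}$ and we are done.

Let $p\ge2$, and let $\chi$ be the projection of $E$ onto its ball of radius $R$ centered at $0$. We add a parameter $\theta\in[0,\theta_0]$ to the map of Theorem 3:
$$\Lambda^*(g,\theta,z):=\Lambda(g,z)+\theta(\chi(z)-Re).$$
For small $\theta_0$, this map is transversal with constant $c/2$. By Theorem 1, for small $\epsilon,\theta>0$, the set $\{\Lambda^*\geqq0\}$ over $\mathcal G_\epsilon\times[0,\theta]$ is equivalent to a product. Its part over $\mathcal G_\epsilon\times\{0\}$ is the part of $\mathcal Z$ over $\mathcal G_\epsilon$. It therefore suffices to show that the single fiber $Z_\theta$ over $(0,\theta)$ is bi-Lipschitz homeomorphic to $\Delta$. We may assume $\theta<1/(pR)$.

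Since $\chi(z)\leqq Re$, Theorem 3 gives
$$Z_\theta=\{z:(0,z)\in\mathcal Z,\ G(z)\geqq\theta Re\},\qquad G(z):=\lambda(0,z)+\theta z.$$
For $g=g'=0$, the inequalities (17) hold with $\epsilon_0$ replaced by $0$. Together with (18), they show that $\lambda(0,\cdot)$ is monotone. Hence $G$ is Lipschitz and strongly monotone. It embeds $Z_\theta$, in a bi-Lipschitz way, into the $(p-1)$-simplex
$$\Delta_\theta:=\{m\in\Delta:m\geqq\theta Re\}.$$

To see that it is onto, let $m\in\Delta_\theta$, and take a saddle point $(x,\lambda)$ of
$$(y,\lambda)\longmapsto\langle\lambda,\theta f(y)+m\rangle-\tfrac{1+\theta}2\|\lambda\|^2$$
on $Y\times\Delta$. Then $(x,\lambda)\in\Gamma(0)$. Its coordinate $z$ satisfies $\lambda+\theta z-m=Ps$ for some $s\geqq0$ with $\langle\lambda,s\rangle=0$. Suppose $s\ne0$, and let $s_i$ be a largest coordinate. Then $\lambda_i=0$, and $(Ps)_i>0$ because some coordinate of $s$ vanishes. But $(Ps)_i=\theta z_i-m_i\le0$, a contradiction. Thus $s=0$ and $G(z)=m$. □

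We can now state the two main results.

**Theorem 5** *Let $f_1,\dots,f_p:\mathbb{R}^n\to\mathbb{R}$ be convex, let $X$ be closed and convex, and let $\bar x$ be a weakly efficient solution of (2). The following are equivalent.*

*(i) $\bar x$ is L-stable.*

*(ii) The growth condition holds at $\bar x$.*

*(iii) Problem (2) is Lipschitz trivial on $X\cap\mathbb{B}[\bar x;\delta]$ for all sufficiently small $\delta>0$.*

*(iv) Problem (2) is Lipschitz trivial on $X\cap\mathbb{B}[\bar x;\delta]$ for some $\delta>0$.*

*Proof* Theorem 2 gives (i)$\Rightarrow$(ii). Lemma 3(a) and Theorem 4 give (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is immediate. Assume (iv), and put $g_C(x):=-Cx$. For small $C$ we have $M_\delta(C)=\mathbf x(g_C,\Delta)$, and $\bar x\in M_\delta(0)$ because $\bar x$ is weakly efficient. Since $\mathbf x$ is Lipschitz and $\operatorname{lip}(g_C-g_D)\le\|C-D\|$, the inclusion (3) follows. □

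**Theorem 6** *Let $f_1,\dots,f_p:\mathbb{R}^n\to\mathbb{R}$ be convex, and let $X$ be nonempty, compact and convex. Problem (2) is Lipschitz trivial on $X$ if and only if each of its weakly efficient solutions is L-stable.*

*Proof* Sufficiency follows from Theorem 2, Lemma 3(b) and Theorem 4. For necessity, apply (iv)$\Rightarrow$(i) of Theorem 5 with $\delta>\operatorname{diam}X$. □

**Corollary 1** *Let $Y=X_\delta$ for an L-stable solution $\bar x$ of the convex problem (2) and a small $\delta>0$, or let $Y=X$ under the equivalent conditions of Theorem 6. There are $\epsilon,L>0$ such that the following hold for every $g_0\in\mathcal G_\epsilon$.*

*(i) Through each strictly efficient point for $F_{g_0}$ on $Y$ passes an $L$-Lipschitz selection of the strictly efficient solution map, defined on all of $\mathcal G_\epsilon$.*

*(ii) If each such point has exactly one weight, then the set of these points and its image under $F_{g_0}$ are homeomorphic to $\Delta$.*

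*Proof* For (i), write the point as $\mathbf x(g_0,t)$ and take $g\mapsto\mathbf x(g,t)$. In (ii), $\mathbf x(g_0,\cdot)$ is a continuous injection of the compact set $\Delta$, and $F_{g_0}$ is continuous and injective on the strictly efficient set. □

The first example shows that the parametrization cannot in general be obtained by minimizing weighted sums.

*Example 1* Let $X=\mathbb{R}^2$, $f(x)=(x_1,x_2,(x_1+x_2)^2)$ and $\bar x=0$. An optimal triple satisfies $v=(\lambda_1,\lambda_2)+2\lambda_3(x_1+x_2)(1,1)$, so $\lambda_3\ge1/2$ for small $x$ and $v$. With $u=y-x$, we have $\beta=\lambda_3(u_1+u_2)^2$. If $u_1,u_2\le\|u\|/5$, then $u_1+u_2\le-\|u\|/2$. Hence the growth condition holds, and $\bar x$ is L-stable by Theorem 5.

Every weighted sum is affine in the direction $(1,-1)$, so none has a tilt-stable minimizer on $X$. On $X_\delta$, the weight $(0,0,1)$ belongs to a whole segment of solutions. Thus no homeomorphism from $\Delta$ onto $\Gamma(0)$ maps each face onto the set of pairs whose weights lie in that face.

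The second example shows that the weights must be kept in Definition 3.

*Example 2* Let $X=\mathbb{R}$ and $f(x)=(x^2,x^2)$. For small $C=(c_1,c_2)^T$, the set $M_\delta(C)$ is the segment with endpoints $c_1/2$ and $c_2/2$. So $\bar x=0$ is L-stable. The segment collapses to a point when $c_1=c_2$, and the solution sets alone are not all homeomorphic.

The last example shows that convexity of $f$ cannot be omitted from Theorem 5.

*Example 3* Let $X=\mathbb{R}$, $f(x)=(-x,x|x|)$ and $\bar x=0$. Fix $\delta>0$, and let $C=(c_1,c_2)^T$ be small. If $c_2\le0$, then $M_\delta(C)=[-\delta,\delta]$. If $c_2>0$, then
$$M_\delta(C)=\Big[-\delta,-\tfrac{1+\sqrt2}{2}c_2\Big)\cup\Big[\tfrac{c_2}2,\delta\Big].$$
Hence (3) holds and $\bar x$ is L-stable. For $c_2>0$, however, $M_\delta(C)$ is neither closed nor connected, so it is not a continuous image of a simplex.
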